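# Learning Order Constancy in Deep Neural Networks, and its Origin in the Principal Components of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks of different architectures learn examples in nearly the same order. Hacohen and Weinshall attributed this to a bias towards the large principal components of the data, and proved the bias for very wide linear networks at the start of training. We prove a form of it for non-linear networks of any width, depth and initialization, over unlimited training time.

Consider Gaussian data with one latent factor and an arbitrary covariance, and any network with a dense first layer. At all but a bounded number of doublings of the training time, one of two things holds. Either the network is close to the Bayes classifier that sees only the top $P$ principal components, for some $P$, or it is outperformed by a simple probe on its own first layer. The bound does not depend on the dimension, the spectrum or the architecture.

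We rule out the second alternative for normalized networks with a skip connection on two Gaussian classes, and for networks with an optimally fitted head on all one-factor tasks. These networks therefore follow one common sequence of classifiers, which proves learning order constancy for them. For the squared loss we obtain a multi-class version, with a sharp exponent for one output.

## 1. Introduction

Hacohen, Choshen and Weinshall (2020) found that independently trained networks, when compared at equal accuracy, classify largely the same examples correctly, even if their architectures differ. This effect is called *Learning Order Constancy* (LOC).

Hacohen and Weinshall (2022) proposed an explanation, the *Principal Components bias* (PC-bias): directions of large variance are learned first, whatever the architecture. Their theorems concern deep linear networks over a fixed time horizon, in the limit of large width. For ReLU networks they derived an approximate update rule for the first steps, and they supported the link to LOC by experiments.

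Extending their analysis is difficult because non-linear dynamics cannot be solved, and different architectures move at very different speeds. We avoid both problems by asking only which functions the network can be close to. The answer is a single chain $f^0,f^1,\ldots,f^q$, where $f^P$ is the best predictor that uses only the top $P$ principal components.

In Section 3.2 we show that the first-layer gradient of every network is nearly triangular in the principal coordinate system, at most times on a logarithmic scale. In Section 3.3 we use this to identify the predictor under the squared loss. Section 3.4 contains the main result, Theorem 3, on classification by general networks. In Section 4 we deduce LOC, and in Section 5 we discuss early stopping, random labels and whitening. All proofs are in the appendix.

## 2. Scientific Background and Previous Work

### 2.1 Deep Linear Networks and Other Simple Models

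In convex least squares, early stopping acts as a spectral filter (Ali et al., 2019). This picture extends to networks that stay near their linearization (Jacot et al., 2018; Du and Hu, 2019), and to the early training of wide two-layer networks (Hu et al., 2020).

Away from that regime, exact solutions for linear networks use whitened inputs or jointly diagonalizable moments (Saxe et al., 2014; Gidel et al., 2019; Martin et al., 2026). The closest result for anisotropic data is due to Watanabe et al. (2026). For single-output linear networks on power-law tasks, with width proportional to the dimension, they show that the loss obeys one scaling law at every depth after a change of time. In the non-linear setting, Mousavi-Hosseini et al. (2023) analyze single-index learning under a spiked covariance.

Our results need no condition on the spectrum or the width, and they identify the predictor itself. They do not give exact learning rates.

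### 2.2 Related Research Paradigms

Mao et al. (2024) observed that the trajectories of many architectures lie near a common low-dimensional set. Eaton et al. (2026) proved that networks which are nearly optimal for their size agree with each other, whenever doubling the size barely lowers the optimal loss. We also count doublings, but we study unconverged iterates of gradient descent.

Several of our tools have precedents. Boix-Adserà et al. (2025) use stationarity of $W^\top\nabla_W\mathcal L$ to describe features at convergence. Shamir (2018) showed that a skip connection makes stationary points competitive with linear predictors, and our treatment of skip connections follows that idea. Fitting the head faster than the first layer is a standard idealization (Bietti et al., 2023). Lemma 9 is a form of the I-MMSE identity of Guo et al. (2005).

## 3. Theoretical Analysis

### 3.1 Notations and Definitions

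Let $x\in\mathbb R^q$ be the input and $y$ its label. We work in the principal coordinate system, where
$$\mathbb E[xx^\top]=D=\operatorname{diag}(d_1,\ldots,d_q),\qquad d_1\ge\dots\ge d_q>0 .$$
Coordinates that vanish almost surely are discarded. For matrices, $\|\cdot\|$ is the operator norm. The matrix $E_{\le p}$ keeps the first $p$ columns of $E$ and sets the rest to zero. We define $E_{\ge p}$ and $E_{>p}$ likewise, and use the same notation for the entries of vectors.

**Definition 1 (Network).** A network is a map $f_\theta(x)=g(Wx)$. The first layer $W\in\mathbb R^{m\times q}$ is trained, and the *head* $g$ is any Lipschitz function determined by the remaining parameters.

Two special cases will be used.

**Definition 2 (Skip network).** A $\Lambda$-skip network has the form
$$f_\theta(x)=R_\psi\,U\,G_\phi(Wx),\qquad \theta=(W,\phi,U,\psi),$$
where $U$ is a weight matrix and $R_\psi$ is any matrix-valued function of $\psi$. For every $\phi$, the map $G_\phi$ is $\Lambda$-Lipschitz, and there is a matrix $T$ with $\|T\|\le\Lambda$ and $TG_\phi(h)=h$ for all $h$.

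The main example is $G(h)=(h,\tilde G(h))$, where $\tilde G$ is a stack of trained layers of any depth and width, with normalized weights and 1-Lipschitz activations. Here $\Lambda=\sqrt2$. Other examples are mirrored ReLU units $G(h)=(\sigma(h),\sigma(-h))$, and all deep linear networks.

**Definition 3 (Fitted head).** In a network with a fitted head, $\theta=W$, and $g$ minimizes the loss among all 1-Lipschitz functions, given $W$.

**Definition 4 (Training).** Let $\mathcal L\ge0$ be the expected loss, assumed differentiable at every iterate. Training is gradient descent $\theta_{k+1}=\theta_k-\mu_k\nabla\mathcal L(\theta_k)$ from any $\theta_0$, with any step sizes that satisfy
$$\mathcal L(\theta_{k+1})\le\mathcal L(\theta_k)-\tfrac{\mu_k}{2}\|\nabla\mathcal L(\theta_k)\|^2 .$$
Time is the accumulated step size. With $t_k=\sum_{i<k}\mu_i$, we put $\theta(t)=\theta_k$ on $[t_k,t_{k+1})$ and $f_t=f_{\theta(t)}$. Gradient flow of a $C^1$ loss is also allowed.

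Integrals over time stop when training stops. The *log-length* of a set of times $\mathcal T\subset[1,\infty)$ is $\int_{\mathcal T}dt/t$, so one doubling of the training time has log-length $\log2$.

Let $n(\theta)=\max(\|W\|,\|U\|)$ for skip networks, and $n(\theta)=\|W\|$ otherwise. Define
$$\eta=n(\theta)\,\|\nabla\mathcal L(\theta)\|,\qquad H=n(\theta_0)\sqrt{2\mathcal L(\theta_0)}+4\mathcal L(\theta_0).$$
The initialization enters our theorems only through $H$ and $\mathcal L(\theta_0)$.

### 3.2 The Dynamics of the First Layer

Given coordinates $x=Qz$ with $Q$ invertible, let
$$V=WQ,\qquad \Gamma=-\nabla_V\mathcal L=-(\nabla_W\mathcal L)\,Q^{-\top},\qquad M=V^\top\Gamma .$$
For every $q\times q$ matrix $\Omega$,
$$\langle M,\Omega\rangle=-\frac{d}{d\tau}\Big|_{\tau=0}\mathcal L\big(V(I+\tau\Omega)\big),\qquad\text{and}\qquad\|\Gamma V^\top\|_F=\|(\nabla_W\mathcal L)W^\top\|_F\le\eta. \tag{1}$$

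Let $M^{\rm pc}$ denote $M$ for $Q=D^{1/2}$. Its entry $(i,j)$ is the rate at which the loss falls if component $j$ is added to the input channel of component $i$. The next proposition says that for $j\le i$, little such gain is usually left.

**Proposition 1.** *For every network, data distribution and loss,*
$$\int_1^\infty\eta(t)\,\frac{dt}{t}\le H,\qquad\qquad \sum_{i,j}\frac{d_j}{d_i}\,(M^{\rm pc}_{ij})^2\le\eta^2 .$$
*In particular, the entries of $M^{\rm pc}$ with $i\ge j$ have Frobenius norm at most $\eta$.*

### 3.3 Networks Trained with the Squared Loss

Let $y\in\mathbb R^K$ and $\mathcal L=\frac12\mathbb E\|f(x)-y\|^2$. Let $f^P$ be the linear least-squares predictor of $y$ from $x_1,\ldots,x_P$, with $f^0=0$.

With several outputs, each output direction may have its own cutoff. Let $\mathcal P$ be the set of predictors $\sum_{k}u_ku_k^\top f^{P_k}$, where $u_1,\ldots,u_K$ is an orthonormal basis of $\mathbb R^K$ and $0\le P_k\le q$. For $K=1$ this is the chain $\{f^0,\ldots,f^q\}$.

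**Theorem 2.** *Assume one of the following.*

*(a) The network is linear, and $(x,y)$ has any distribution with finite second moments, such as a finite training set. Put $\Lambda=1$.*

*(b) The network is a $\Lambda$-skip network, $x$ is centered Gaussian, and $\mathbb E[y\mid x]$ is linear.*

*Then, with $C_K$ depending only on $K$,*
$$\int_1^\infty\operatorname{dist}_{L^2}(f_t,\mathcal P)^{K+1}\,\frac{dt}{t}\le C_K\,\Lambda^2\,\mathcal L(\theta_0)^{(K-1)/2}H .$$

**Proof sketch.** For a linear network, $M^{\rm pc}_{ij}$ is the inner product of what has been learned on component $i$ with what remains to be learned on component $j$. Triangularity then forces a cutoff. For a non-linear network, rotation invariance shows that the correction to this formula is a symmetric matrix. Its norm can therefore be computed from a trace, which (1) controls. See Appendix B.2.

**Sharpness.** For $K=1$ the exponent 2 cannot be lowered. Take one linear layer, gradient flow from zero, $d_j=2^{1-j}$ and $y=q^{-1/2}\sum_jx_j/\sqrt{d_j}$. At time $t$, a fraction $1-e^{-d_jt}$ of component $j$ has been learned. For each $t\in[1,2^q)$ some $j$ has $d_jt\in[1,2)$, so the distance is at least $e^{-2}q^{-1/2}$. This holds on a set of log-length $q\log2$, while $H=2$.

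### 3.4 Classification by General Networks

Now let $y\in\{\pm1\}$. We use the cross-entropy of the logits $(f,-f)$:
$$\mathcal L(f)=\mathbb E\,\ell(yf(x)),\qquad \ell(u)=\log(1+e^{-2u}).$$

**Definition 5 (One-factor data).** Let $(a,y)$ have a law $\nu$ on $[-1,1]\times\{\pm1\}$ such that $\mathbb E[a\mid y]$ is not constant. Let
$$x=\Sigma^{1/2}(a\beta+\gamma),\qquad\|\beta\|\le\rho,$$
where $\gamma\sim N(0,I_q)$ is independent of $(a,y)$ and $\Sigma$ is any positive definite matrix. The case where $a=y$ is uniform is called *two Gaussian classes*.

The optimal decision boundary need not be a hyperplane. For example, the data may consist of several clusters along a line, with alternating labels. From here on, $C$ denotes constants that depend only on $(\nu,\rho)$.

Let $f^P$ be the Bayes classifier given the top $P$ principal components, and let $\mathcal L^P$ be its loss:
$$f^P(x)=\frac12\log\frac{\Pr(y=1\mid x_1,\ldots,x_P)}{\Pr(y=-1\mid x_1,\ldots,x_P)} .$$
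The components are those of $\mathbb E[xx^\top]$, so they are computed without the labels. We compare classifiers example by example:
$$\Delta(f,f')=\mathbb E\,\big|\ell(yf(x))-\ell(yf'(x))\big|,\qquad \operatorname{dist}(f)=\min\Big\{1,\ \min_{0\le P\le q}\Delta(f,f^P)\Big\}.$$

**Definition 6 (Probe gap).** A *probe* of the network $f=g\circ W$ is a classifier $x\mapsto\chi(\xi\cdot Wx)$, where $\chi$ is 1-Lipschitz and $\|\xi\|\le C_0\operatorname{Lip}(g)$. The constant $C_0=C_0(\nu,\rho)$ is specified after Lemma 9. For two Gaussian classes we allow only linear probes, $\chi(u)=u$. The *probe gap* is
$$\operatorname{gap}=\mathcal L(f)-\inf\mathcal L(\text{probe}).$$

A small gap means only that the head makes good use of the features supplied by the first layer. It places no condition on which features these are.

**Theorem 3.** *On one-factor data, every network satisfies, at every time,*
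$$\operatorname{dist}(f_t)^8\le C\big(\eta(t)+\operatorname{gap}(t)\big). \tag{2}$$
*Consequently:*

*(a) For every network and every $\varepsilon\in(0,1)$, at all times $t\ge1$ outside a set of log-length at most $CH\varepsilon^{-8}$, either $\operatorname{dist}(f_t)\le\varepsilon$ or $\operatorname{gap}(t)\ge\varepsilon^8/C$.*

*(b) For a $\Lambda$-skip network on two Gaussian classes, put $H'=\Lambda^2H$. For a network with a fitted head on any one-factor data, put $H'=\sqrt m\,H$. In both cases*
$$\int_1^\infty\operatorname{dist}(f_t)^8\,\frac{dt}{t}\le CH' .$$

**Proof sketch.** We split the signal as $\beta=b+e$, where $b$ is the part that a probe can read from the first layer. A small gap forces the network to be nearly Bayes for the signal $b$. Gaussian integration by parts and the trace argument of Theorem 2 then give $M\approx\kappa\,be^\top$, with $\kappa$ bounded below. By Proposition 1, $b$ must be the part of $\beta$ carried by the top $P$ components, for some $P$. See Appendix B.3.

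The second alternative in (a) cannot be dropped for all architectures. The network $\max(w\cdot x,0)$ never outputs a negative score. On two Gaussian classes, once its loss is below $\log2$, it stays a fixed distance from every $f^P$.

## 4. PC-Bias: Learning Order Constancy

### 4.1 All Networks Share One Learning Order

The cutoff can be read from the learning curve. Let $P(t)$ be the smallest index that minimizes $|\mathcal L(f_t)-\mathcal L^P|$.

Hacohen and Weinshall measure how early an example is learned by its *accessibility*, which is its correctness averaged over training. We use the probability assigned to the correct label, averaged over log-time up to a horizon $t_*$:
$$\operatorname{acc}(x,y)=\frac1{\log t_*}\int_1^{t_*}e^{-\ell(yf_t(x))}\,\frac{dt}t .$$
Let $\omega_P$ be the fraction of this log-time during which $P(t)=P$.

**Corollary 4 (LOC).** *In both cases of Theorem 3(b), $P(t)$ is non-decreasing, and*
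$$\int_1^\infty\min\big\{1,\Delta(f_t,f^{P(t)})\big\}^{16}\,\frac{dt}t\le CH' .$$
*Moreover,*
$$\mathbb E\,\Big|\operatorname{acc}(x,y)-\sum_P\omega_P\Pr(y\mid x_1,\ldots,x_P)\Big|\le C\Big(\frac{H'}{\log t_*}\Big)^{1/16}.$$

Each example thus has a learning curve $P\mapsto\ell(yf^P(x))$ that is fixed by the data. Up to the stated errors, the architecture, the initialization and the step sizes affect only the clock $P(t)$, which all examples share.

In particular, take two such networks, each at a time outside its exceptional set of log-length $CH'\varepsilon^{-16}$. If their average losses are equal, then they have the same cutoff, and their per-example losses differ by at most $2\varepsilon$ on average.

For two Gaussian classes, $f^P$ has the same sign as the least-squares classifier applied to the projection of $x$ on the top $P$ components. The first $P$ at which it is correct is then the *critical principal component* of Hacohen and Weinshall. Corollary 4 gives a reason for the correlation they measured between this score and accessibility.

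### 4.2 The Duration of Learning

These results are informative when learning spans many doublings. The next proposition shows that a wide spectrum forces it to.

**Proposition 5.** *Consider one-factor data.*

*(a) Every Lipschitz $f$ satisfies $\mathcal L(f)\ge\mathcal L^P-2\rho\sqrt{d_{P+1}}\operatorname{Lip}(f)$ for all $P<q$.*

*(b) In both cases of Theorem 3(b), for $P\ge1$ and $\delta>0$, the times at which $\mathcal L^P+\delta\le\mathcal L(f_t)\le\mathcal L^0-\delta$ have log-length at most $C_\delta H'\sqrt{d_1/d_P}$. Here $C_\delta$ depends only on $(\nu,\rho,\delta)$.*

By time $t$ the parameters have moved at most $\sqrt{2t\,\mathcal L(\theta_0)}$. If $R$ is a product of $L-2$ weight matrices, it follows that $\operatorname{Lip}(f_t)=O(t^{L/2})$ for $t\ge1$. For a fitted head the same holds with $L=1$. By (a), improving on $\mathcal L^P$ by a fixed amount therefore takes log-time at least $\frac1L\log(1/d_{P+1})-O(1)$. This grows with the range of the spectrum, whereas the exceptional log-length stays bounded.

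By (b), a run of unlimited duration whose loss ever falls below $\mathcal L^0$ converges to the Bayes risk $\mathcal L^q$. The bound in (b) does not involve $d_{P+1}$. Hence a run that falls below $\mathcal L^0-\delta$ by a fixed time visits every cutoff that is followed by a large enough spectral gap.

## 5. PC-Bias: Further Implications

**Early stopping.** Hacohen and Weinshall suggested that early stopping acts like PCA. Theorem 2(a) makes this precise on any training set. A single-output linear network, stopped at a log-uniform random time in $[1,t_*]$, is within expected squared distance $O(H/\log t_*)$ of a principal component regression.

**Random labels.** Theorem 2(a) places no condition on the labels. For $n$ training points with independent uniform signs as labels, the expectation of $\mathcal L(f^0)-\mathcal L(f^P)$ is $P/2n$. Fitting a fixed fraction of such labels requires a cutoff of order $n$. Labels correlated with the leading components need a much smaller one.

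**Whitened data.** When all $d_j$ are equal, Proposition 5(a) no longer separates the cutoffs in time. All of the learning may then take place within the exceptional set. This is consistent with the weakening of LOC that Hacohen and Weinshall observed after whitening.

## 6. Summary and Discussion

The PC-bias does not require linearity, large width or a short training horizon. It follows from a triangular structure in the first-layer gradient that every architecture shares. On one-factor data, any network that competes with probes of its own first layer is confined, at most times, to the chain of Bayes classifiers on the top principal components.

The results have four limits:

- The non-linear theorems concern the population loss on Gaussian models, with a dense first layer.
- For plain multilayer perceptrons we prove the dichotomy of Theorem 3(a), but we do not exclude its second alternative.
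- Nothing is claimed during the exceptional times, and a network may skip cutoffs during them.
- The constants in Theorem 3 are not optimized and can be large.

## Appendix A. Some Useful Lemmas

**Lemma 6.** *If $Z=V^\top Y$ with $V,Y\in\mathbb R^{m\times q}$, then*
$$\|Z\|_F^2\le\|YV^\top\|_F^2+\tfrac12\|Z-Z^\top\|_F^2 .$$

**Proof.** We have $\|Z\|_F^2=\operatorname{tr}(Z^2)+\frac12\|Z-Z^\top\|_F^2$ and $\operatorname{tr}(Z^2)=\operatorname{tr}\big((YV^\top)^2\big)\le\|YV^\top\|_F^2$. ∎

**Lemma 7.** *Let $\hat B,E\in\mathbb R^{K\times q}$ satisfy $\|E\|\le\alpha$ and $\|\hat B_{\ge p}^\top E_{\le p}\|\le\delta$ for all $p$. Put $\varepsilon=(\delta\alpha^{K-1})^{1/(K+1)}$. Then there are an orthonormal basis $(u_k)$ and cutoffs $(P_k)$ such that*
$$\sum_{k=1}^K\Big(\|E_{\le P_k}^\top u_k\|^2+\|\hat B_{>P_k}^\top u_k\|^2\Big)\le(K+4^K)\,\varepsilon^2 .$$

**Proof.** By compactness we may assume $\alpha,\delta>0$. If $\varepsilon>\alpha$, take every $P_k=q$.

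Otherwise we construct the basis in order. Let $\Pi$ project on the orthogonal complement of $u_1,\ldots,u_{k-1}$. Let $p_k$ be the first $p$ with $\|\Pi E_{\le p}\|\ge\varepsilon$, and let $u_k,v$ be top left and right singular vectors of $\Pi E_{\le p_k}$. If there is no such $p$, put $p_k=q+1$ and let $u_k$ be any unit vector in the range of $\Pi$. Set $P_k=p_k-1$. The $p_k$ are non-decreasing, and $\|E_{\le P_k}^\top u_k\|<\varepsilon$.

Put $s_k=\|\hat B_{\ge p_k}^\top u_k\|$ and $S_k=s_1+\dots+s_k$. If $p_k\le q$, then
$$E_{\le p_k}v=\sigma u_k+\sum_{l<k}c_lu_l,\qquad\sigma\ge\varepsilon,\quad|c_l|\le\alpha .$$
Apply $\hat B_{\ge p_k}^\top$ and use $p_l\le p_k$. This gives $\varepsilon s_k\le\delta+\alpha S_{k-1}$, which also holds trivially when $p_k=q+1$. Therefore
$$S_k+\delta/\alpha\le(1+\alpha/\varepsilon)(S_{k-1}+\delta/\alpha).$$
It follows that $S_K\le(\delta/\alpha)(2\alpha/\varepsilon)^K=2^K\varepsilon$. ∎

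The next lemma is the classical second Pinsker inequality.

**Lemma 8.** *Let $f^*$ be the Bayes classifier for some observation, and let $f$ be any function of that observation. With $\mathcal D=\mathcal L(f)-\mathcal L(f^*)$, we have $\Delta(f,f^*)\le\mathcal D+\sqrt{2\mathcal D}$.*

**Proof.** Let $p$ be the true joint law of observation and label. Let $p'$ be the law in which the label is drawn from the prediction of $f$. The difference of per-example losses is $\log(p/p')$, whose mean is $\mathcal D=\mathrm{KL}(p\|p')$. Its negative part has mean at most $\mathbb E_p(p'/p-1)_+$. This is the total variation distance, which is at most $\sqrt{\mathcal D/2}$ by Pinsker's inequality. ∎

For the last lemma we vary the signal in Definition 5. For $b\in\mathbb R^q$, let $\mathcal L_b(F)=\mathbb E\,\ell(yF(ab+\gamma))$. By Bayes' rule, its minimizer is
$$F_b(z)=\chi_{\|b\|^2}(b\cdot z),\qquad\chi_s(u)=\frac12\log\frac{\mathbb E[1_{y=1}\,e^{au-a^2s/2}]}{\mathbb E[1_{y=-1}\,e^{au-a^2s/2}]} .$$
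Since $|a|\le1$, the function $\chi_s(u)$ is 1-Lipschitz in each of $u$ and $s$. For two Gaussian classes, $\chi_s(u)=u$. The minimal loss is $r(\|b\|^2)$, where
$$r(s)=\mathbb E\,\ell(y\chi_s(u_s)),\qquad u_s=as+\sqrt s\,\gamma_0,\qquad\gamma_0\sim N(0,1).$$

**Lemma 9.** *Let $\kappa(s)=\mathbb E\big(\mathbb E[a\mid u_s,y]-\mathbb E[a\mid u_s]\big)^2\le1$. Then*
$$-\mathbb E\big[a\,\ell(yF_b(ab+\gamma))\,\gamma\big]=\kappa(\|b\|^2)\,b,\qquad r'(s)=-\kappa(s)/2\quad(s>0),$$
*and $\kappa_0:=\min_{0\le s\le\rho^2}\kappa(s)$ is positive.*

**Proof.** By Gaussian integration by parts, the left side of the first identity is $-\nabla_{b'}\mathcal L_{b'}(F_b)$ at $b'=b$. Differentiating Bayes' rule gives
$$-\partial_u\,\ell(y\chi_s(u))=\mathbb E[a\mid u_s=u,y]-\mathbb E[a\mid u_s=u].$$
Multiplying by $a$ and taking the expectation at $u=u_s$ gives $\kappa(s)$. This proves the first identity.

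The function $b'\mapsto\mathcal L_{b'}(F_b)-r(\|b'\|^2)$ is non-negative and vanishes at $b'=b$. For $b\ne0$ its gradient vanishes there, which gives $r'=-\kappa/2$.

Both $r$ and $\kappa$ are continuous on $[0,\infty)$ by dominated convergence, and $\kappa(0)=\operatorname{Var}\mathbb E[a\mid y]>0$. If $\kappa(s)=0$ for some $s>0$, then $\chi_s$ is constant. By uniqueness of Laplace transforms, $a$ is then independent of $y$, contrary to Definition 5. ∎

The constant in Definition 6 is $C_0=8/\kappa_0$.

## Appendix B. Supplementary Proofs

### B.1 Proof of Proposition 1

Let $v(t)=\|\nabla\mathcal L(\theta(t))\|$. Definition 4 gives $\int_0^\infty v^2\le2\mathcal L(\theta_0)$ and $n(\theta(t))\le n(\theta_0)+\int_0^tv$.

Hardy's inequality (Hardy et al., 1934, Theorem 327) states that $t^{-1}\int_0^tv$ has norm at most $2\|v\|_2$ in $L^2(0,\infty)$. By Cauchy–Schwarz,
$$\int_1^\infty\eta\,\frac{dt}t\le n(\theta_0)\|v\|_2+2\|v\|_2^2\le H .$$

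For the second claim, $M^{\rm pc}_{ij}=-\sqrt{d_i/d_j}\,(W^\top\nabla_W\mathcal L)_{ij}$ and $\|W^\top\nabla_W\mathcal L\|_F\le\eta$. ∎

### B.2 Proof of Theorem 2

Take $Q=D^{1/2}$, so that $\mathbb E[zz^\top]=I$ and $M=M^{\rm pc}$. Put
$$B=\mathbb E[yz^\top],\qquad\hat B=\mathbb E[fz^\top],\qquad E=B-\hat B,\qquad f_\perp=f-\hat Bz .$$
Then $f^P=B_{\le P}z$. In both cases
$$\|E\|_F^2+\|f_\perp\|_{L^2}^2\le2\mathcal L\le\alpha^2,\qquad\alpha^2:=2\mathcal L(\theta_0).$$
We claim that
$$\|M-\hat B^\top E\|_F\le2\Lambda^2\eta,\qquad\|f_\perp\|^2_{L^2}\le2\sqrt K\,\Lambda^2\eta. \tag{3}$$
In case (a), $f_\perp=0$ and (1) gives $M=\hat B^\top E$. It remains to prove (3) in case (b). Note that $TG(h)=h$ forces $\Lambda\ge1$.

*The non-linear part.* For every vector $u$,
$$\mathbb E[G(Vz)\,(u\cdot z)]=\frac d{d\tau}\Big|_{\tau=0}\mathbb E\,G(Vz+\tau Vu),$$
which has norm at most $\Lambda\|Vu\|$. Hence $\mathbb E[G(Vz)z^\top]=JV$ for some $J$ with $\|J\|\le\Lambda$. With $N=RUJ$, we get
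$$\hat B=NV,\qquad f_\perp=RU(I-JT)\,G(Vz).$$

Let $\Gamma_U=-\nabla_U\mathcal L=R^\top\mathbb E[(y-f)\,G(Vz)^\top]$. This matrix has rank at most $K$. Since $\mathbb E[y-f\mid z]=Ez-f_\perp$ and $\mathbb E[f_\perp z^\top]=0$,
$$\|f_\perp\|_{L^2}^2=-\mathbb E[(y-f)\cdot f_\perp]=-\langle\Gamma_U,U(I-JT)\rangle\le\sqrt K\,(1+\Lambda^2)\,\eta .$$

*The matrix $M$.* Let $\Omega$ be antisymmetric. Replacing $V$ by $Ve^{\tau\Omega}$ preserves $\mathbb E\|f\|^2$ and turns $\hat B$ into $\hat Be^{\tau\Omega}$. Also $\mathbb E[y\cdot f]=\langle B,\hat B\rangle$. Hence (1) gives $\langle M,\Omega\rangle=\langle\hat B^\top B,\Omega\rangle$.

Thus $M-\hat B^\top B$ is symmetric, and so is
$$Z=M-\hat B^\top E=V^\top(\Gamma-N^\top E).$$
The skip connection gives $R^\top EV^\top=\Gamma_UT^\top$, so $N^\top EV^\top=J^\top U^\top\Gamma_UT^\top$. By Lemma 6 and (1),
$$\|Z\|_F\le\|\Gamma V^\top\|_F+\|N^\top EV^\top\|_F\le(1+\Lambda^2)\,\eta .$$
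This proves (3).

*Conclusion.* By (3) and Proposition 1, $\|\hat B_{\ge p}^\top E_{\le p}\|\le3\Lambda^2\eta$ for all $p$. The sum in Lemma 7 equals the squared $L^2$ distance from $\hat Bz$ to $\sum_ku_ku_k^\top f^{P_k}$. In addition, $\|f_\perp\|_{L^2}^{K+1}\le\alpha^{K-1}\|f_\perp\|_{L^2}^2$. Together these give
$$\operatorname{dist}_{L^2}(f,\mathcal P)^{K+1}\le C_K\,\alpha^{K-1}\Lambda^2\eta .$$
Integrating with Proposition 1 completes the proof. ∎

### B.3 Proof of Theorem 3

Take $Q=\Sigma^{1/2}$, so that $z=a\beta+\gamma$. Write $F(z)=g(Vz)$, $\lambda=\operatorname{Lip}(g)$ and $\zeta=\eta+\operatorname{gap}$. Recall that $\ell$ is convex and 2-Lipschitz.

**Step 1: the network is nearly Bayes for a reduced signal.** Let $\xi$ minimize $\|\beta-V^\top\xi\|$ over the ball $\|\xi\|\le C_0\lambda$. Put
$$b=V^\top\xi,\qquad e=\beta-b,\qquad s=\|b\|^2,\qquad\pi=b\cdot e .$$
By first-order optimality, $\xi$ maximizes $\xi'\cdot Ve$ over the ball. Hence $\pi=C_0\lambda\|Ve\|\ge0$. It follows that $\|b\|,\|e\|\le\rho$ and $s+\pi=b\cdot\beta\le\rho^2$.

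Now $\xi\cdot Wx=a(s+\pi)+b\cdot\gamma$. Adding independent noise $\sqrt\pi\,\gamma_0$ produces a variable with the law of $u_{s+\pi}$, jointly with $(a,y)$. The function
$$\chi(u)=\mathbb E\,\chi_{s+\pi}(u+\sqrt\pi\,\gamma_0)$$
is 1-Lipschitz, and it is the identity for two Gaussian classes. So $\chi(\xi\cdot Wx)$ is a probe. By Jensen's inequality its loss is at most $r(s+\pi)$, and Lemma 9 gives
$$\mathcal L_\beta(F)\le r(s)-\kappa_0\pi/2+\operatorname{gap}.$$

Replacing $\beta$ by $b$ changes each per-example loss of $F$ by at most $2\lambda\|Ve\|=\kappa_0\pi/4$. Therefore
$$0\le\mathcal L_b(F)-r(s)\le\operatorname{gap}-\kappa_0\pi/4,\qquad 2\lambda\|Ve\|=\kappa_0\pi/4\le\operatorname{gap}. \tag{4}$$
In particular $\operatorname{gap}\ge0$. Since (2) is trivial for $\zeta>1$, assume $\zeta\le1$.

Let
$$X=\ell(yF(a\beta+\gamma)),\qquad X_b=\ell(yF_b(ab+\gamma)).$$
By (4) and Lemma 8, applied to the model with signal $b$,
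$$\mathbb E|X-X_b|\le4\sqrt\zeta. \tag{5}$$

**Step 2: a formula for $M$.** Let $\Phi_y(z)=\ell(yF(z))$. This function is Lipschitz, and $z$ has a density given $(a,y)$. So (1) gives $M=-\mathbb E[\nabla\Phi_y(z)\,z^\top]$.

This formula also holds for a fitted head. Along $V(I+\tau\Omega)$, the loss with the head frozen is at least the loss with the head refitted, with equality at $\tau=0$. The two derivatives at $0$ therefore agree.

Gaussian integration by parts now gives
$$M=w\beta^\top-S,\qquad w=-\mathbb E[a\nabla\Phi_y]=-\mathbb E[aX\gamma],\qquad S=\mathbb E[X(\gamma\gamma^\top-I)] .$$
The matrix $S$ is symmetric. Since $|w\cdot u|\le2\lambda\|Vu\|$ for all $u$, we can write $w=V^\top c$ with $\|c\|\le2\lambda$.

**Step 3: identifying $w$.** To pass from (5) to $w$, we need a second-moment bound that does not depend on $\lambda$. Lemma 6 and (1) give $\|M\|_F^2\le\eta^2+\rho^2\|w\|^2$, so $\|S\|\le1+2\rho\|w\|$. Also $\mathbb EX\le\log2+\operatorname{gap}\le2$. Hence, for every unit vector $u$,
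$$\mathbb E[X(u\cdot\gamma)^2]=\mathbb EX+u^\top Su\le3+2\rho\|w\| .$$
By Cauchy–Schwarz, $\|w\|^2\le2(3+2\rho\|w\|)$. Thus $\|w\|\le C$ and $\mathbb E[X(u\cdot\gamma)^2]\le C$. The last bound also holds for $X_b$, because $X_b\le C(1+|b\cdot\gamma|)$.

Write $\kappa=\kappa(s)$. By Lemma 9, Cauchy–Schwarz and (5),
$$\|w-\kappa b\|\le\sup_{\|u\|=1}\big(\mathbb E|X-X_b|\big)^{1/2}\big(\mathbb E[(X+X_b)(u\cdot\gamma)^2]\big)^{1/2}\le C\zeta^{1/4}.$$

**Step 4: identifying $M$.** Let
$$Z=M-we^\top=wb^\top-S=V^\top(\Gamma-ce^\top).$$
By (1) and (4),
$$\|(\Gamma-ce^\top)V^\top\|_F\le\eta+2\lambda\|Ve\|\le\zeta .$$
Moreover, $Z-Z^\top=(w-\kappa b)b^\top-b(w-\kappa b)^\top$. Lemma 6 and Step 3 give $\|Z\|_F\le C\zeta^{1/4}$, and therefore
$$\|M-\kappa\,be^\top\|_F\le C\zeta^{1/4}.$$

**Step 5: the principal coordinate system.** Let $A=D^{-1/2}\Sigma^{1/2}$, so that $D^{-1/2}x=Az$. Since $A(I+\mathbb E[a^2]\beta\beta^\top)A^\top=I$, the singular values of $A$ lie in $[(1+\rho^2)^{-1/2},1]$. We have $M^{\rm pc}=A^{-\top}MA^\top$. With $b'=A^{-\top}b$ and $e'=Ae$, Step 4 gives
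$$\|M^{\rm pc}-\kappa\,b'e'^\top\|_F\le C\zeta^{1/4}. \tag{6}$$

By Proposition 1 and $\kappa\ge\kappa_0$, we get $\|b'_{\ge p}\|\,\|e'_{\le p}\|\le C\zeta^{1/4}$ for every $p$. Lemma 7 with $K=1$ yields a cutoff $P$ with
$$\|b'_{>P}\|+\|e'_{\le P}\|\le C\zeta^{1/8}.$$

Let $\Pi_P$ be the orthogonal projection on the span of the first $P$ rows of $A$. The vector $A^\top b'_{\le P}$ lies in this span, and $A^{-1}e'_{>P}$ is orthogonal to it. Hence, for every $P$,
$$\|(I-\Pi_P)b\|\le\|b'_{>P}\|,\qquad\|\Pi_Pe\|\le C\|e'_{\le P}\|. \tag{7}$$
For the chosen cutoff this gives $\|b-\Pi_P\beta\|\le C\zeta^{1/8}$.

Observing $x_1,\ldots,x_P$ is equivalent to observing $\Pi_Pz$. So $f^P(x)=F_{\Pi_P\beta}(z)$ and $\mathcal L^P=r(\|\Pi_P\beta\|^2)$. The Lipschitz bounds on $\chi_s(u)$, together with (4) and (5), give
$$\Delta(f,f^P)\le\mathbb E|X-X_b|+2\pi+C\|b-\Pi_P\beta\|\le C\zeta^{1/8}.$$
This proves (2). Part (a) follows from Proposition 1 and Markov's inequality applied to $\eta$.

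**Step 6: bounding the gap.** Consider a skip network on two Gaussian classes, so that $R$ is a row vector. If $R=0$, then $\lambda=0$ and the gap is zero. Otherwise, the linear probe $\xi$ is realized by replacing $U$ with
$$U_\xi=R^\top\xi^\top T/\|R\|^2 .$$
Since $\lambda\le\Lambda\|R\|\|U\|$, we have $\|U_\xi\|\le C_0\Lambda^2\|U\|$. The loss is convex in $U$, and $\nabla_U\mathcal L$ has rank at most one. Hence
$$\operatorname{gap}\le\sup_\xi\,\langle\nabla_U\mathcal L,U-U_\xi\rangle\le(1+C_0\Lambda^2)\,\eta .$$

For a fitted head, $\varphi(\tau)=\mathcal L(\tau W)$ is the minimal loss over $\tau$-Lipschitz functions of $Wx$. Because $\ell$ is convex, $\varphi$ is convex on $(0,\infty)$. Every probe is a $C_0$-Lipschitz function of $Wx$, so
$$\operatorname{gap}\le\varphi(1)-\varphi(C_0)\le C_0|\varphi'(1)|=C_0|\langle W,\nabla\mathcal L\rangle|\le C_0\sqrt m\,\eta .$$

In both cases Proposition 1 gives
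$$\int_1^\infty\zeta(t)\,\frac{dt}t\le CH', \tag{8}$$
and part (b) follows from (2). ∎

### B.4 Proof of Corollary 4

The loss $\mathcal L(f_t)$ is non-increasing in $t$, and $\mathcal L^P$ is non-increasing in $P$. So $P(t)$ is non-decreasing.

Suppose that $\Delta(f_t,f^{P'})=\varepsilon\le1$. Then $|\mathcal L(f_t)-\mathcal L^{P'}|\le\varepsilon$, so $|\mathcal L^{P(t)}-\mathcal L^{P'}|\le2\varepsilon$. Apply Lemma 8 to the observation of the top $\max(P',P(t))$ components. This gives $\Delta(f^{P'},f^{P(t)})\le2\varepsilon+2\sqrt\varepsilon$. Hence
$$\min\{1,\Delta(f_t,f^{P(t)})\}\le5\operatorname{dist}(f_t)^{1/2},$$
and the first bound follows from Theorem 3(b).

For the second bound, note that $e^{-\ell(yf^P(x))}=\Pr(y\mid x_1,\ldots,x_P)$, and that $|e^{-u}-e^{-u'}|\le\min\{1,|u-u'|\}$ for $u,u'\ge0$. Average over $dt/t$ on $[1,t_*]$ and apply Jensen's inequality. ∎

### B.5 Proof of Proposition 5

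(a) Let $\bar e=\beta-\Pi_P\beta$. The first $P$ entries of $A\bar e$ vanish, so
$$\|\Sigma^{1/2}\bar e\|=\|D^{1/2}A\bar e\|\le\rho\sqrt{d_{P+1}} .$$
Replacing the signal $\beta$ by $\Pi_P\beta$ therefore changes the loss of $f$ by at most $2\rho\sqrt{d_{P+1}}\operatorname{Lip}(f)$. After the replacement, the loss is at least $r(\|\Pi_P\beta\|^2)=\mathcal L^P$.

(b) Consider a time at which the loss lies in the stated range. Below, $c_\delta$ denotes positive constants that depend only on $(\nu,\rho,\delta)$.

If $\zeta\le c_\delta$ for a small enough constant, then (5) gives $|\mathcal L(f_t)-r(\|b\|^2)|\le\delta/2$. Since $-\frac12\le r'<0$, it follows that
$$\delta\le\|b\|^2\le\|\Pi_P\beta\|^2-\delta .$$
Hence $\|\Pi_Pe\|\ge\|\Pi_P\beta\|-\|b\|\ge\delta/(2\rho)$. By (6) and (7), the first $P$ columns of $M^{\rm pc}$ then have Frobenius norm at least $c_\delta$. By Proposition 1, that norm is at most $\eta\sqrt{d_1/d_P}$.

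So $\zeta\ge c_\delta\sqrt{d_P/d_1}$ at every such time, and (8) completes the proof. ∎
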